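\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbO}{\mathbb{O}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbY}{\mathbb{Y}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
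\newcommand{\ey}{\epsilon_{\by}}
\newcommand{\er}{\epsilon_{\brho}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\rme}{\mathrm{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rmRe}{Re}
\DeclareMathOperator{\rmIm}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of a Corrected Recovery Guarantee for Wirtinger Flow with Deep Decoding Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Kazemi, Yonel and Yazici on the linear convergence of Wirtinger Flow in the encoded space of a bi-Lipschitz decoder. The theorem is false as stated. We construct a smooth, nearly isometric decoder for which its hypotheses hold and the iterates remain at a spurious local minimum arbitrarily close to the solution. We then add a two-part condition on the decoder and derive the claimed error bound from two algebraic identities and the Cauchy--Schwarz inequality. Neither part of the condition can be dropped. The corrected theorem covers the whole original range of parameters, and attains at least the original rate when the linearization error of the decoder is small. In the original setting, it applies to all complex-linear decoders and, locally, to real-valued smooth or ReLU decoders.
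\end{abstract}

\section{Introduction}
\subsection{Motivation and Prior Art}
\IEEEPARstart{P}{hase} retrieval asks for a signal given only the intensities of its linear measurements. Wirtinger Flow (WF)~\cite{CLS} runs gradient descent on the intensity misfit from a spectral estimate. Its analysis rests on a \emph{regularity condition}, which says that the gradient correlates with the error. Yonel and Yazici~\cite{YY} studied this condition for deterministic forward maps.

A learned prior reduces the number of unknowns by confining the image to the range of a network. Hand, Leong and Voroninski~\cite{HLV} analyzed such priors under assumptions on the weights. Kazemi, Yonel and Yazici~\cite{KYY} instead stated a convergence theorem for an arbitrary bi-Lipschitz decoder, subject to two concentration bounds. Their argument uses four lemmas, two-sided bounds on lifted distances and a local restricted isometry property to show that the loss grows quadratically. It then infers the regularity condition from this growth~\cite[App.~A-D]{KYY}. That inference is invalid, since a function can lie above a parabola and have many local minima. We know of no other proof of the theorem and of no earlier correction.

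The missing ingredient is familiar in two neighboring areas. Hanke, Neubauer and Scherzer~\cite{HNS} analyzed the nonlinear Landweber iteration under a \emph{tangential cone condition}, which compares tangents with chords; see~\cite{Kin} for weaker variants. For generative priors, Latorre, Eftekhari and Cevher~\cite{LEC} and Nguyen, Jagatap and Hegde~\cite{NJH} supplement the bi-Lipschitz property with smoothness conditions of a similar kind.

\subsection{Our Approach and its Advantages}
Our aim was a simpler proof of~\cite[Thm.~1]{KYY} at full strength. That cannot be achieved, because the statement is false. We prove the following instead.
\begin{itemize}
\item Firstly, the theorem fails even with zero concentration error, a distortion arbitrarily close to one and an arbitrarily accurate initialization (Proposition~\ref{prop}).
\item Secondly, its conclusion holds under an added condition on the decoder (Theorem~\ref{thm}). The proof is a direct calculation that invokes no earlier result.
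\end{itemize}

The simplification comes from computing the main part of the correlation between gradient and error exactly. It is a sum of two squares, less a quartic term, and the same sum of squares bounds the gradient. No lower bound on the loss is needed, so the restricted isometry and strong convexity steps disappear.

Expanding this correlation, and passing from it to a contraction, are ideas from~\cite{CLS}. Controlling the correlation and the gradient by one residual follows~\cite{HNS}. The counterexample adapts the slow logarithmic spiral associated with John's rotation problem~\cite{John,GM}.

\subsection{Notation and Organization of the Paper}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Complex spaces carry the real inner product $\langle\bu,\bv\rangle=\rmRe(\bu^H\bv)$, and $\bJ^{\top}$ is the corresponding adjoint of a real-linear map $\bJ$. We set $\dist(\by,\by')=\min_{\phi\in\bbR}\|\by-\rme^{i\phi}\by'\|$.

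Section~\ref{sec:problem} describes the algorithm. Section~\ref{sec:found} presents the original claim, its failure and the added condition. Section~\ref{sec:main} states the corrected theorem, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Problem Statement}
\label{sec:problem}
\subsection{The Phase Retrieval Problem}
Given $\ba_1,\dots,\ba_M\in\bbC^N$, let $\calF(\bZ)=(\ba_m^H\bZ\ba_m)_{m=1}^M$. We observe $\bd=\calF(\brho^*{\brho^*}^H)$, where $\brho^*\ne\bzero$, and seek a point of $\bbP=\{\rme^{i\phi}\brho^*:\phi\in\bbR\}$. Define the linear operator $\Delta$ by
\begin{equation}
\tfrac1M\calF^H\calF(\bZ)=\bZ+\Tr(\bZ)\bI+\Delta(\bZ).
\end{equation}
The spectral estimate $\brho^{(0)}$ is a leading eigenvector of $\calF^H(\bd)$, scaled to have norm $(\|\bd\|^2/2M)^{1/4}$.

\subsection{WF with a Deep Decoding Prior}
The image is $\brho^*=\calH(\by^*)$ for a decoder $\calH:\bbY\to\bbC^N$. The set $\bbY\subseteq\bbC^{N_y}$ is affine and contains $\bzero$, so it is a real or complex subspace. The loss is
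\[
\calK(\by)=\tfrac1{2M}\|\calF(\bE)\|^2,\quad
\bE=\calH(\by)\calH(\by)^H-\brho^*{\brho^*}^H.
\]
Let $\bJ:\bbY\to\bbC^N$ be the real derivative of $\calH$ at $\by$. The Wirtinger gradient, which is half of the real gradient, equals
\begin{equation}\label{eq:grad}
\nabla\calK(\by)=\bJ^{\top}\bw,\quad
\bw=\big(\bE+\Tr(\bE)\bI+\Delta(\bE)\big)\calH(\by).
\end{equation}
Where $\calH$ is not differentiable, $\bJ$ may be any chosen real-linear map whose norm is at most the Lipschitz constant of $\calH$.

An encoder $\calG$, defined on the spectral estimates, gives $\by^{(0)}=\calG(\brho^{(0)})$. The updates are
\begin{equation}\label{eq:iter}
\by^{(l)}=\by^{(l-1)}-t_l\nabla\calK(\by^{(l-1)}),\quad
t_l=\frac{\gamma_l}{\|\by^{(0)}\|^2}>0.
\end{equation}
The unrolled network $\calR$ maps $\by^{(0)}$ to $\by^{(L)}$.

\section{Theoretical Foundations}
\label{sec:found}
\subsection{Background}
\paragraph{Hypotheses}
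Besides $\calG(\bzero)=\bzero$, the assumptions of~\cite[Thm.~1]{KYY} are as follows.
\begin{enumerate}
\item[(A1)] $\|\Delta(\calH(\by)\calH(\by)^H)\|\le\delta\|\calH(\by)\|^2$ on $\bbY$.
\item[(A2)] For $\by,\by'\in\bbY$ with $\dist(\by,\by')\le\ey\|\by'\|$,
\begin{multline*}
\|\Delta(\calH(\by)\calH(\by)^H-\calH(\by')\calH(\by')^H)\|\\
\le\omega\|\Delta(\calH(\bv)\calH(\bv)^H)\|,
\end{multline*}
where $\bv\in\bbY$ is a leading eigenvector of $\by\by^H-\by'{\by'}^H$ and $\|\bv\|^2$ is the modulus of its eigenvalue.
\item[(A3)] $\calH(\bzero)=\bzero$ and, for some $0<\tmu\le\mu$ and all $\by,\by'\in\bbY$,
\[
\tmu\|\by-\by'\|\le\|\calH(\by)-\calH(\by')\|\le\mu\|\by-\by'\|.
\]
\end{enumerate}

\paragraph{Constants}
Let $\mu_{\calG}$ and $\mu_{\calR}$ be the Lipschitz constants of $\calG$ and $\calR$. Let $\epsilon>0$ be given by~\cite[(21)]{YY}, that is, $\epsilon^2=1+a-2\sqrt{(1-2\delta)a}$ with $a=\sqrt{1+\delta/2}$. The radii in~\cite[Sec.~V-A]{KYY} are
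\begin{equation}\label{eq:radii}
\ey=\chi\mu\epsilon,\qquad \er=\mu_{\calG}\mu_{\calR}\mu(1+\epsilon)\ey,
\end{equation}
where $\chi$ is a positive constant with
\begin{equation}\label{eq:chi}
\chi\epsilon\ge\max\Big\{\frac1\mu-\mu_{\calG}(1+\epsilon),\ \frac{1-\mu_{\calR}}{\mu\mu_{\calR}}\Big\}.
\end{equation}
With $\kappa=\mu/\tmu$ and $D=\omega\delta\kappa^2(2+\ey)$, the other constants are
\begin{align*}
\delta_1&=\frac{\sqrt2D(2+\er)}{(1-\er)(2-\er)},\\
\tilde h&=(1-\delta_1)(1-\er)(2-\er),\\
c&=(1+\ey)(2+\ey)(2+\omega\delta).
\end{align*}
The intended range is $\er<1$ and $\delta_1<1$.

\paragraph{The original claim}
If $\dist(\by^{(0)},\by^*)\le\ey\|\by^*\|$ and all $t_l\le2/\beta$, the theorem asserts that
\begin{equation}\label{eq:conv}
\dist^2(\by^{(j)},\by^*)\le\ey^2\|\by^*\|^2\prod_{l=1}^j\Big(1-\frac{2t_l}{\alpha}\Big)
\end{equation}
for $1\le j\le L$, with $\alpha,\beta>0$ satisfying
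\begin{equation}\label{eq:R0}
\frac4{\alpha\beta}\le R_0:=\kappa^{-8}(\tilde h/c)^2.
\end{equation}
The printed statement has $\tmu^4\tilde h$ in place of $\tilde h$, which counts a factor $\tmu^8$ twice; \eqref{eq:R0} is the value that its derivation yields.

The claim cannot concern every pair satisfying~\eqref{eq:R0}, as that would allow arbitrarily long steps. We read it as the existence of a pair. Enlarging $\alpha$ only weakens~\eqref{eq:conv}, so either version of~\eqref{eq:R0} can be met once~\eqref{eq:conv} is known. The quantitative question is whether $4/(\alpha\beta)$ can be as large as $R_0$.

\subsection{The Limitation of the Original Hypotheses}
\begin{proposition}\label{prop}
For every sufficiently small $s>0$, there are six sampling vectors in $\bbC^2$, a smooth decoder $\calH:\bbC\to\bbC^2$ and an encoder with $\calG(\bzero)=0$ such that the following hold.
\begin{enumerate}
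\item $\Delta=0$, so (A1) and (A2) hold with $\delta=s$ and $\omega=1$. Moreover, (A3) holds with $1-3s\le\tmu^2\le\mu^2\le1+3s$.
\item For $y^*=1$, the initial point $y^{(0)}=1+s$ is a local minimizer of $\calK$.
\item For $L=1$ and every sufficiently small step, some $\chi$ satisfying~\eqref{eq:chi} gives $\ey=s$, $\er=O(s)$ and $\delta_1=O(s)$.
\end{enumerate}
Consequently, no pair $\alpha,\beta>0$ makes the original claim true.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:counter}.
\end{IEEEproof}

\subsection{Conditioning $\calH$}
\label{subsec:cond}
A general decoder need not respect the global phase. We therefore measure errors from the compact set
\[
\bbO=\{\rme^{i\phi}\by^*\in\bbY:\ \calH(\rme^{i\phi}\by^*)\in\bbP\},
\]
much as the appendix of~\cite{KYY} measures them from a nearest exact representation. The distance $d(\by)$ from $\by$ to $\bbO$ satisfies
\[
\dist(\by,\by^*)\le d(\by)\le\|\by-\by^*\|,
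\]
with equality on the left if $\calH$ commutes with phase rotations. Put $\nu=\max\{\tmu,\ \mu\ey/\er\}$.

\begin{condition}\label{cond}
For each $\by\in\bbY$ with $d(\by)\le\ey\|\by^*\|$, there is a nearest point $\by^\circ\in\bbO$ for which
\begin{gather*}
\be=\by-\by^\circ,\qquad\bx=\calH(\by^\circ),\qquad\bu=\calH(\by)-\bx,\\
q=\big(\|\bx\|^2\|\bu\|^2-(\rmIm\bu^H\bx)^2\big)^{1/2}
\end{gather*}
satisfy
\begin{gather}
\|\bJ\be-\bu\|\le\eta\tmu\|\be\|,\label{eq:cone}\\
q\ge\max\{\tmu\|\bx\|\|\be\|,\ \nu\|\by^*\|\|\bu\|\}.\label{eq:phase}
\end{gather}
\end{condition}

Inequality~\eqref{eq:cone} is a tangential cone condition. The number $q$ is the area of the parallelogram spanned by $\bu$ and $i\bx$, so~\eqref{eq:phase} prevents the decoder from turning an error into a change of phase. Neither inequality involves the forward map or the loss.

To verify Condition~\ref{cond} for specific decoders, we use the bound
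\begin{equation}\label{eq:frame}
\|\calH(\by)\|\ge\nu\|\by\|\quad\text{on }\bbY.
\end{equation}
It follows from (A3) whenever $\er\ge\kappa\ey$. For the radii~\eqref{eq:radii}, it amounts to $\|\by^*\|\le\mu_{\calG}\mu_{\calR}(1+\epsilon)\|\brho^*\|$ for every ground truth. This inequality belongs to the setting of~\cite{KYY}, where it is used to prove Lemma~3, although it is not listed in the theorem.

\paragraph{Linear decoders}
Let $\calH$ be complex-linear and satisfy~\eqref{eq:frame}. Then $d(\by)=\dist(\by,\by^*)$, and~\eqref{eq:cone} holds with $\eta=0$. Minimality of $\by^\circ$ gives $\langle\be,i\by^\circ\rangle=0$. Computing the area as base times height in two ways proves~\eqref{eq:phase}:
\begin{align*}
q&=\|\bx\|\min_{b\in\bbR}\|\calH(\be-bi\by^\circ)\|\ge\tmu\|\bx\|\|\be\|,\\
q&=\|\bu\|\min_{b\in\bbR}\|\calH(i\by^\circ-b\be)\|\ge\nu\|\bu\|\|\by^*\|.
\end{align*}

\paragraph{Real-valued decoders}
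Let $\calH$ be real-valued and satisfy~\eqref{eq:frame}. Then $\bbO$ has at most two points, and $q=\|\bx\|\|\bu\|$ gives~\eqref{eq:phase}. Consider the balls of radius $\ey\|\by^*\|$ about the points of $\bbO$. If $\calH$ is $C^1$, integration along $\be$ gives~\eqref{eq:cone} with $\eta\tmu$ equal to the largest oscillation of $\bJ$ on such a ball. This tends to zero with $\ey$.

Suppose instead that $\calH$ is affine on each of finitely many closed, full-dimensional polyhedra covering $\bbY$, as for a ReLU network. Take $\bJ$ from a piece containing $\by$. For small $\ey$, every piece that meets one of the balls contains its center. Then $\bJ\be=\bu$, so $\eta=0$.

\section{Recovery Guarantees}
\label{sec:main}
\subsection{Main Result}
Here $\ey$ and $\er$ may be any positive numbers, including those in~\eqref{eq:radii}. Define
\[
C=(1+\er)(2+\er+D),\qquad\theta=\frac{1-\er-D}{2+\er+D}.
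\]

\begin{theorem}\label{thm}
Assume (A1)--(A3) and Condition~\ref{cond} with $0\le\eta<\theta$. Set
\begin{equation}\label{eq:ab}
\frac2\alpha=(\theta-\eta)C\tmu^2\|\brho^*\|^2,\qquad
\frac2\beta=\frac{\theta-\eta}{C\mu^2\|\brho^*\|^2}.
\end{equation}
If $d(\by^{(0)})\le\ey\|\by^*\|$ and all $t_l\le2/\beta$, then the iterates~\eqref{eq:iter} satisfy~\eqref{eq:conv} for every $j$.

Moreover, throughout the range $\er<1$, $\delta_1<1$, we have $\theta\ge\kappa^{-2}\tilde h/c>0$, and
\begin{equation}\label{eq:rate}
\frac4{\alpha\beta}=\frac{(\theta-\eta)^2}{\kappa^2}\ge R_0
\quad\text{if }\eta\le(1-\kappa^{-1})\theta.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\subsection{Sketch of Proof for Theorem~\ref{thm}}
Let $V^2=q^2+3\langle\bu,\calH(\by)\rangle^2$. When $\Delta=0$, the vector $\bw$ in~\eqref{eq:grad} satisfies $\langle\bw,\bu\rangle=V^2-\|\bu\|^4$ exactly. A second identity bounds $\|\bw\|$ by a multiple of $V$. Inequality~\eqref{eq:phase} absorbs the quartic term and the contribution of $\Delta$, and~\eqref{eq:cone} lets us replace $\bu$ by $\bJ\be$. Expanding the squared error after one update finishes the argument.

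\subsection{Key Outcomes}
\paragraph{What is retained}
Under~\eqref{eq:frame}, the original claim holds for every complex-linear decoder, with the original radius and range of parameters. The resulting value $4/(\alpha\beta)=\theta^2/\kappa^2$ is at least $\kappa^2R_0$. For real-valued $C^1$ or ReLU decoders, \eqref{eq:conv} holds within a radius that depends on the decoder. By Proposition~\ref{prop}, restricted to real inputs, no radius depending only on $\delta$, $\omega$, $\mu$ and $\tmu$ can serve all smooth decoders.

\paragraph{Both parts of Condition~\ref{cond} are needed}
The decoder of Proposition~\ref{prop} satisfies~\eqref{eq:phase} and~\eqref{eq:frame}, so~\eqref{eq:cone} cannot be dropped. With the same sampling vectors, $\calH(y)=(\rmRe y+2i\rmIm y,\,0)$ satisfies (A1)--(A3) and~\eqref{eq:cone} with $\eta=0$. For $y^*=1$ and small $\phi\neq0$, the points $\cos\phi+\frac i2\sin\phi$ have zero loss. They are fixed by~\eqref{eq:iter}, yet have positive, arbitrarily small $\dist$ from $y^*$. Thus~\eqref{eq:phase} cannot be dropped either.

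\paragraph{The choice of $\alpha$ and $\beta$}
The argument in~\cite[App.~A-D]{KYY} admits every pair with
\[
\frac1{\alpha\|\by^*\|^2}+\frac{\mu^8c^2\|\by^*\|^2}{\beta}\le\tmu^4\tilde h.
\]
We use~\eqref{eq:ab} because this family is too large even for the identity decoder on $\bbC^2$. Take $\Delta=0$, $\by^*=(1,0)$, $\by^{(0)}=(1,s)$ and $\ey=s$. The second coordinate of the gradient is $s(1+2s^2)$, so~\eqref{eq:conv} forces $1/\alpha\le1+2s^2$. For small $s$, $\delta$ and $\er$, the family contains pairs with $1/\alpha$ close to $2$.

\section{Conclusion}
\label{sec:concl}
Concentration of the forward map and a bi-Lipschitz decoder do not ensure local convergence of WF in the encoded space. Once the decoder also satisfies a cone condition and a phase condition, the error bound of~\cite{KYY} follows from a short calculation. Whether trained decoders satisfy these conditions on neighborhoods of a useful size is not addressed here.

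\appendices
\section{Proof of the Theoretical Results}
\subsection{Proof of Theorem~\ref{thm}}
\label{app:main}
Fix $\by$ with $d(\by)\le\ey\|\by^*\|$, and use the notation of Condition~\ref{cond}. Put $\bz=\calH(\by)$, $r=\|\bu\|$ and $X=\|\bx\|=\|\brho^*\|$. Note that $\|\by^\circ\|=\|\by^*\|$ and $\bE=\bz\bz^H-\bx\bx^H$.

\subsubsection{Two Identities}
Write $\bu^H\bz=\sigma+ip$ with $\sigma,p$ real, and let $V=(q^2+3\sigma^2)^{1/2}$. Then
\begin{gather*}
\bu^H\bx=\sigma-r^2+ip,\qquad q^2=X^2r^2-p^2,\\
\tau:=\Tr\bE=\|\bz\|^2-X^2=2\sigma-r^2.
\end{gather*}
Since $\bE\bz=\|\bz\|^2\bu+(\bu^H\bz)\bx$,
\begin{align}
\langle(\bE+\tau\bI)\bz,\bu\rangle
&=(X^2+\tau)r^2+\sigma(\sigma-r^2)-p^2+\tau\sigma\nonumber\\
&=V^2-r^4.\label{eq:id1}
\end{align}
The Gram determinants of $(\bx,\bz)$ and $(\bx,\bu)$ are equal, so
\begin{align}
\tfrac12(\|\bE\|_F^2+\tau^2)&=\tau^2+X^2\|\bz\|^2-|\bz^H\bx|^2\nonumber\\
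&=\tau^2+q^2-(\sigma-r^2)^2\nonumber\\
&=V^2-2\sigma r^2.\label{eq:id2}
\end{align}

\subsubsection{The Small Terms}
We have $r\le\mu\ey\|\by^*\|\le\er\nu\|\by^*\|$. Hence~\eqref{eq:phase} and $q\le Xr$ give
\begin{equation}\label{eq:r}
r^2\le\er q,\qquad\|\bz\|\le X+r\le(1+\er)X.
\end{equation}
By~\eqref{eq:id2}, \eqref{eq:r} and $2|\sigma|q\le V^2$,
\begin{align}
\|\bE+\tau\bI\|^2&\le2(\|\bE\|_F^2+\tau^2)\nonumber\\
&\le4(1+\er)V^2\le(2+\er)^2V^2.\label{eq:E}
\end{align}
Applying (A2), (A1) and (A3) in turn, and using $\by\by^H-\by^\circ{\by^\circ}^H=\be\by^H+\by^\circ\be^H$, we get
\[
\|\Delta(\bE)\|\le\omega\delta\mu^2\|\by\by^H-\by^\circ{\by^\circ}^H\|
\le D\tmu^2\|\be\|\|\by^*\|.
\]
Since $\tmu\|\by^*\|\le X$ and $\tmu\le\nu$, inequality~\eqref{eq:phase} yields
\begin{equation}\label{eq:D}
\|\Delta(\bE)\|\le Dq,\qquad Xr\|\Delta(\bE)\|\le Dq^2.
\end{equation}

\subsubsection{One Update}
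Insert~\eqref{eq:id1} and \eqref{eq:r}--\eqref{eq:D} into~\eqref{eq:grad}. As $q\le V$, we obtain $\|\bw\|\le CXV$ and
\[
\langle\bw,\bu\rangle\ge\big(1-\er^2-(1+\er)D\big)V^2=\theta CV^2.
\]
Also $\tmu X\|\be\|\le V$ by~\eqref{eq:phase}, so~\eqref{eq:cone} gives $\|\bJ\be-\bu\|\le\eta V/X$. The gradient $\bg=\bJ^{\top}\bw$ therefore satisfies
\[
\langle\bg,\be\rangle\ge(\theta-\eta)CV^2,\qquad\|\bg\|\le\mu CXV.
\]
For $0<t\le2/\beta$, the definitions~\eqref{eq:ab} now give
\begin{align*}
\|\be-t\bg\|^2&\le\|\be\|^2-2t(\theta-\eta)CV^2+t^2\mu^2C^2X^2V^2\\
&\le\|\be\|^2-t(\theta-\eta)CV^2\\
&\le(1-2t/\alpha)\|\be\|^2.
\end{align*}
Thus $d(\by-t\bg)^2\le(1-2t/\alpha)d(\by)^2$. The factor lies in $(0,1)$, because $2t/\alpha\le(\theta-\eta)^2/\kappa^2\le1/4$. The new point stays in the neighborhood, and induction proves~\eqref{eq:conv}.

\subsubsection{Comparison of the Rates}
Let $\er<1$ and $\delta_1<1$. From the definitions,
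\begin{gather*}
0<\tilde h\le(2-\er)(1-\er-\sqrt2D),\\
\kappa^2c\ge\kappa^2(2+\ey)(2+\omega\delta)\ge4+D.
\end{gather*}
Since $(2-\er)(2+\er+D)\le4+2D$,
\begin{align*}
(2+\er+D)\tilde h&\le(4+2D)(1-\er-\sqrt2D)\\
&\le(4+D)(1-\er-D).
\end{align*}
The last two expressions differ by $(4\sqrt2-5+\er)D+(2\sqrt2-1)D^2\ge0$. Hence $\theta\ge\kappa^{-2}\tilde h/c$. If $\eta\le(1-\kappa^{-1})\theta$, then $(\theta-\eta)/\kappa\ge\kappa^{-4}\tilde h/c$, which is~\eqref{eq:rate}.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop}}
\label{app:counter}
\subsubsection{The Forward Map}
Take $6^{1/4}$ times the vectors
\[
(1,0),\quad(0,1),\quad(1,\pm1)/\sqrt2,\quad(1,\pm i)/\sqrt2.
\]
These form a standard projective $2$-design~\cite{KR}. Their projectors are $(\bI\pm\bS_k)/2$, where $\bS_1,\bS_2,\bS_3$ are the Pauli matrices. For $\bZ=b_0\bI+\sum_kb_k\bS_k$,
\[
\tfrac16\calF^H\calF(\bZ)=\sum_{k,\pm}(b_0\pm b_k)\frac{\bI\pm\bS_k}2=\bZ+\Tr(\bZ)\bI.
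\]
So $\Delta=0$, and the spectral estimate is exact up to phase.

\subsubsection{The Decoder}
Choose a smooth $\varphi:[0,\infty)\to\bbR$ that equals $\pi/2$ near $0$, vanishes on $[s/2,\infty)$ and satisfies $|\xi\varphi'(\xi)|\le s$. This is possible because $\int_0^{s/2}d\xi/\xi$ diverges. Let $\Psi$ rotate each $\bv\in\bbR^2$ by the angle $\varphi(\|\bv\|)$. Its inverse rotates by $-\varphi(\|\bv\|)$. Both maps are smooth, and each derivative is a rotation plus a term of norm at most $s$. Both are therefore $(1+s)$-Lipschitz.

With $\xi_0=1+s$, define for $\xi\ge0$
\[
\bc(\xi)=(\xi_0,0)+\Psi(\xi-\xi_0,0),\qquad
\calH(\xi\rme^{i\phi})=\rme^{i\phi}\bc(\xi).
\]
If $|\xi-\xi_0|\ge s/2$, then $\bc(\xi)=(\xi,0)$. Hence $\calH$ is smooth, $\calH(0)=\bzero$ and $\calH(1)=(1,0)$. For the remaining $\xi$, we have $\|\bc(\xi)-(\xi,0)\|\le s\le s\xi$. Consequently, for all $\xi,\zeta\ge0$,
\[
|\langle\bc(\xi),\bc(\zeta)\rangle-\xi\zeta|\le(2s+s^2)\xi\zeta.
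\]
Writing $k=2-2\cos(\phi-\psi)$, compare
\begin{align*}
\|\calH(\xi\rme^{i\phi})-\calH(\zeta\rme^{i\psi})\|^2
&=\|\bc(\xi)-\bc(\zeta)\|^2\\
&\quad+k\langle\bc(\xi),\bc(\zeta)\rangle,\\
|\xi\rme^{i\phi}-\zeta\rme^{i\psi}|^2&=(\xi-\zeta)^2+k\xi\zeta.
\end{align*}
Each term of the first sum lies between $1-3s$ and $1+3s$ times the corresponding term of the second. This proves the first assertion.

\subsubsection{The Spurious Minimum}
The set of spectral estimates is $\calH(\bbC)$. On it, let $\calG=(1+s)\calH^{-1}$. For every ground truth, $y^{(0)}=(1+s)y^*$ up to a phase, which plays no role by symmetry.

Now let $y^*=1$. Since $\Delta=0$, the loss is the left side of~\eqref{eq:id2}, so $\calK=(\|\bz\|^2-1)^2+|z_2|^2$ with $\bz=\calH(y)$. For $\xi=|y|$ near $\xi_0$, we have $\bc(\xi)=(\xi_0,\xi-\xi_0)$, and thus
\[
\calK(y)=\big(\xi_0^2-1+(\xi-\xi_0)^2\big)^2+(\xi-\xi_0)^2.
\]
Hence $y^{(0)}=\xi_0$ is a local minimizer, and the iterates never move.

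\subsubsection{The Constants}
We have $\mu\ge1$ and $1\le\mu_{\calG}\le(1+s)/\tmu$. For $L=1$, write $\calR(y)=y-\gamma_1f(y)$. Here $f(y)=|y|^{-2}\nabla\calK(y)$, computed with the data of the ground truth $y/(1+s)$, and $f(0)=0$. The map $f$ is smooth away from $0$. By~\eqref{eq:grad}, it equals $2(1-(1+s)^{-2})y$ outside a compact annulus that avoids $0$. It is therefore Lipschitz, and $\mu_{\calR}\le2$ for all small $\gamma_1$. Also $\mu_{\calR}\ge1$, since $\calR$ fixes $0$ and $\xi_0$.

The right side of~\eqref{eq:chi} is thus nonpositive, and we may take $\chi=s/(\mu\epsilon)$. Then $\ey=s$, $\er=O(s)$ and $\delta_1=O(s)$. Given any $\alpha,\beta>0$, choose a step this small with $t_1\le2/\beta$. At $j=1$, inequality~\eqref{eq:conv} reads $s^2\le(1-2t_1/\alpha)s^2$, which is false.

Finally, $|y|\le|\calG(\calH(y))|\le\mu_{\calG}\|\calH(y)\|$, together with (A3), gives~\eqref{eq:frame}. The vectors $\bx$ and $\bu$ of Condition~\ref{cond} are real up to a common phase, so $q=\|\bx\|\|\bu\|$ and~\eqref{eq:phase} holds as well.\hfill$\blacksquare$

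\end{document}
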